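# Score Matching Beyond Convexity: Structure and Undecidability of Proper Local Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proper local scoring rules, the losses that, like score matching, fit an unnormalized density from finitely many of its derivatives at the observation. Parry, Dawid, and Lauritzen constructed such rules from convex kernels. We determine exactly when this construction is exhaustive. Every proper rule of order at most $2k$ on $\mathbb R^d$ is a limit of rules with convex kernels of order at most $k$ if and only if $k=1$ or $(d,k)=(1,2)$. We give explicit polynomial counterexamples, one of order four in every dimension $d\ge2$ and one of order six on the line. Neither admits a convex kernel of any order. We then show that no effective construction can replace convex kernels in the multivariate case. Whether a polynomial rule is proper is undecidable at order four in dimension 48, and at order 96 in dimension two.

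## 1. Introduction

Score matching (Hyvärinen 2005) is a standard way to train models whose normalizing constant is intractable, and it underlies score-based generative modeling (Song and Ermon 2019). It rests on the same integration by parts as Stein's (1981) unbiased risk estimate. This step turns a comparison with the unknown data distribution into a loss that involves only derivatives of the model at the observed point. The loss is *local*, it does not depend on normalization, and it is *proper*, meaning that the true distribution minimizes its expectation.

Which other losses have these three properties? Parry, Dawid, and Lauritzen (2012) set out to characterize them at every order of differentiation. They showed that such rules are variational derivatives of an entropy, and that a convexity condition on the integrand, which we call the kernel, is sufficient for propriety. A rule has many kernels, since adding a total derivative changes nothing. The natural converse is therefore that every proper rule has *some* convex kernel. To our knowledge, this has remained open beyond order two, even on the real line.

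We answer the question in every dimension and at every order. The converse holds at order two. Up to a limit, it also holds at order four on the line. It fails in all remaining cases. For example, the functional

$$
\int_{\mathbb R^d}\left(\frac{2(\Delta q)^2-|\nabla^2q|^2}{q}+4\,\frac{|\nabla q|^4}{q^3}\right)dx
$$

is convex in $q$ and generates a strictly proper rule. Yet for $d\ge2$, no integration by parts makes its integrand convex. We find such rules by integrating by parts in the *second variation* of the entropy, where more identities are available than in the entropy itself.

One might hope that a richer list of identities would complete the characterization. We prove that this is impossible: in every dimension $d\ge2$, the proper polynomial rules cannot be enumerated by any algorithm.

## 2. Literature Review

Our work connects two lines of research.

The first concerns scoring rules. Propriety corresponds to concavity of an entropy functional (Gneiting and Raftery 2007), and the logarithmic score is essentially the only proper rule that uses no derivatives (Bernardo 1979). On the line, Parry, Dawid, and Lauritzen (2012) obtain the variational representation, construct proper rules of every even order, and exclude odd orders. Ehm and Gneiting (2012) study order two in depth, and Ehm (2011) extends their construction to $\mathbb R^d$. Dawid, Lauritzen, and Parry (2012) treat discrete sample spaces. Further multivariate objectives appear in Lyu (2009), Parry (2016), and Shetty, Mahajan, and Seelamantula (2026); see Waghmare and Ziegel (2025) for a survey. Our contribution concerns necessity at orders four and higher. We include the elementary order-two case to complete the classification.

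The second concerns integral inequalities. Terpstra (1939) showed that a nonnegative quadratic functional need not have a nonnegative integrand modulo total derivatives. Our obstruction is different, as it comes from the homogeneity in $q$ that removes the normalizing constant. We borrow several techniques:

- systematic integration by parts (Jüngel and Matthes 2006);
- the oscillation argument for null Lagrangians (see Ball, Currie, and Olver 1981);
- storage functions (Willems 1972);
- reducing nonnegativity to convexity by adding a dominating polynomial (Ahmadi et al. 2013);
- detecting integers with trigonometric functions (Richardson 1968).

## 3. Problem Formulation

For a smooth positive function $q$ on $\mathbb R^d$, define the normalized derivatives $z^q_\alpha=\partial^\alpha q/q$ for $|\alpha|\ge1$. We write $s=\nabla q/q$ and $Z=\nabla^2q/q$. On the line, we write $z_j=q^{(j)}/q$. Matrix norms are Frobenius norms. A function of $(x,z)$ has *order at most $m$* if it involves only the $z_\alpha$ with $|\alpha|\le m$.

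**Definition 1 (Proper Local Rule).** A *rule* is a smooth function $S(x,z)$ of finite order. It assigns the loss $S[q](x)=S(x,z^q(x))$. A pair $(p,q)$ of smooth positive functions is *admissible* if $\nabla\log(p/q)$ has compact support. The rule is *proper* if

$$
D(p,q):=\int p\,\big(S[q]-S[p]\big)\,dx\ge0
$$

for all admissible pairs. It is *strictly proper* if equality also forces $p\propto q$.

Such rules ignore normalization by construction. The integrand above has compact support, so altering the tails and rescaling turns any admissible pair into probability densities without changing the sign of $D$.

We also consider a class with unrelated tails. Let $\mathcal R$ consist of the smooth positive densities that decay faster than every power and whose normalized derivatives each grow at most polynomially. It is convex and contains all finite Gaussian mixtures.

**Definition 2 (Kernel).** A smooth function $K(x,z)$ of order at most $k$ generates the rule

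$$
S_K=-K+\sum_{1\le|\alpha|\le k}\Big(z_\alpha\,\frac{\partial K}{\partial z_\alpha}-(-\partial)^\alpha\frac{\partial K}{\partial z_\alpha}\Big), \tag{1}
$$

where $\partial^\alpha$ is a total derivative in $x$. We call $K$ a *kernel* of $S_K$. The kernel is *convex* if $K(x,\cdot)$ is convex for every $x$.

Equivalently, $-S_K$ is the variational derivative of $\int qK$. The rule has order at most $2k$. The generating function of Parry, Dawid, and Lauritzen is $-qK$, which is concave in $(\partial^\alpha q)_{|\alpha|\le k}$ exactly when $K$ is convex. Score matching corresponds to $K=|s|^2$.

Let $\mathcal P_{d,k}$ be the set of proper rules of order at most $2k$. Let $\mathcal C_{d,k}$ be the set of rules with a convex kernel of order at most $k$. Let $\overline{\mathcal C}_{d,k}$ consist of the rules that are limits of members of $\mathcal C_{d,k}$, locally uniformly in $(x,z)$. Lemma 1 below gives $\overline{\mathcal C}_{d,k}\subseteq\mathcal P_{d,k}$. We ask when equality holds.

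## 4. A New Route to Propriety Through Second Variations

### 4.1. Preliminary: The Second Variation

Perturbing $q$ to $q(1+th)$ moves $z_\alpha$ with initial velocity

$$
y_\alpha=\frac{\partial^\alpha(qh)-h\,\partial^\alpha q}{q}.
$$

Write $\nabla^2K[y]$ for the Hessian of $K$ in $z$, evaluated as a quadratic form, and set

$$
Q_q(h)=\int q\,\nabla^2K(x,z^q)[y]\,dx .
$$

The first two parts of the next lemma are the familiar variational description of proper rules. All proofs are in the appendix.

**Lemma 1 (Variational Representation).**

(i) *Every proper rule has a kernel.*

(ii) *For the rule $S_K$ and an admissible pair, put $q_t=(1-t)q+tp$ and $h_t=(p-q)/q_t$. Then*

$$
\begin{aligned}
D(p,q)&=\int p\,\big\{K(x,z^p)-K(x,z^q)-\nabla_zK(x,z^q)\cdot(z^p-z^q)\big\}\,dx\\
&=\int_0^1(1-t)\,Q_{q_t}(h_t)\,dt .
\end{aligned} \tag{2}
$$

*Moreover, $S_K$ is proper if and only if $Q_q(h)\ge0$ for every $q$ and every smooth $h$ with compactly supported gradient.*

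(iii) *If $K$ is a polynomial in $z$ and $S_K$ is proper, then $D(p,q)\ge0$ for all $p,q\in\mathcal R$.*

### 4.2. Our Two Nonconvex Rules

Changing the kernel of a rule adds a divergence to the integrand of $Q_q(h)$, but only a divergence that is itself a Hessian. To prove $Q_q(h)\ge0$, we may add the divergence of any compactly supported field. The following examples use this extra freedom.

**Example 1 (Order Four, $d\ge2$).**

$$
K_A=2(\operatorname{tr}Z)^2-|Z|^2+4|s|^4 .
$$

The resulting rule is invariant under translations and rotations.

**Example 2 (Order Six, $d=1$).**

$$
K_B=z_3^2-z_1^2z_2^2+6(1+z_1^2+z_2^4)^3-6 .
$$

**Proposition 1 (Propriety).** *The rules $S_{K_A}$ and $S_{K_B}$ are strictly proper.*

## 5. Structural Theory of Proper Local Rules

### 5.1. When Convex Kernels Suffice and When They Fail

**Theorem 1 (Classification).** *For $d,k\ge1$,*

$$
\mathcal P_{d,k}=\overline{\mathcal C}_{d,k}\quad\Longleftrightarrow\quad k=1\ \text{ or }\ (d,k)=(1,2).
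$$

*In every other case, $\mathcal P_{d,k}$ contains a strictly proper, translation-invariant polynomial rule that lies outside $\overline{\mathcal C}_{d,k'}$ for every $k'$.*

The failure therefore persists if we allow kernels of higher order, kernels that depend on $x$, or approximation by kernels of any fixed order. By Lemma 1(iii), it is also not an artifact of restricting to admissible pairs.

### 5.2. Sufficiency and Rigidity Analysis

Theorem 1 follows from Proposition 1 and the next two results.

**Proposition 2 (Sufficiency).** *We have $\mathcal P_{d,1}=\mathcal C_{d,1}$ for every $d$, and $\mathcal P_{1,2}=\overline{\mathcal C}_{1,2}$.*

At order four on the line, dynamic programming supplies a boundary term $qP(x,s)(h')^2$ that makes the second variation pointwise nonnegative, up to a smoothing error. Every smooth function of the single variable $s$ is a second derivative, so this term comes from a change of kernel.

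**Proposition 3 (Rigidity).** *For every $k$, we have $S_{K_A}\notin\overline{\mathcal C}_{d,k}$ for $d\ge2$, and $S_{K_B}\notin\overline{\mathcal C}_{1,k}$.*

Both kernels are quadratic in their highest derivatives. We show that any convex replacement must depend on those derivatives through a polynomial of total degree two. This leaves too little freedom to remove the negative curvature.

### 5.3. From Convexity to Computability: An Undecidability Theorem

For a polynomial kernel of order one, propriety is equivalent to convexity (Appendix C), so it is decidable by quantifier elimination over the reals. One more derivative changes this.

**Theorem 2 (Undecidability).** *Fix either $d\ge48$ and $k=2$, or $d\ge2$ and $k=48$. Among polynomials $K(z)$ of order at most $k$ with integer coefficients, those for which $S_K$ is proper do not form a recursively enumerable set. In particular, no algorithm decides propriety.*

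Consequently, every sound system of finite, algorithmically checkable certificates misses some proper rule. Otherwise, searching through the certificates would enumerate the proper rules.

The proof uses one external result.

**Theorem (Sun 2021).** *No algorithm decides whether a polynomial with integer coefficients in 11 variables has a zero in $\mathbb Z^{11}$.*

## 6. Conclusion

Convex kernels account for all proper local rules at order two and, up to a limit, at order four on the line. Elsewhere they miss explicit polynomial rules, and in two or more dimensions no effective construction captures all orders.

We have not determined whether the closure can be removed at $(d,k)=(1,2)$ while keeping the kernel smooth, or whether undecidability extends to the line. The statistical efficiency of the new rules also remains to be studied.

## Appendix

### A. Proof of Lemma 1

(i) For $\delta\in C_c^\infty$, the function $t\mapsto D(p,p+t\delta)$ is minimized at $0$. Hence $\int p\,\partial_tS[p+t\delta]\,dx=0$ at $t=0$. By the product rule, the variational derivative of $\int qS[q]$ is $S[q]$. Thus $K=-S$ is a kernel.

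(ii) Regard $\phi=qK$ as a function of $x$ and $Jq=(\partial^\alpha q)_{|\alpha|\le k}$. It is homogeneous of degree one in $Jq$. Its partial derivatives $\phi_\alpha$ are homogeneous of degree zero, so $\phi_\alpha(Jp)-\phi_\alpha(Jq)$ has compact support. Integration by parts and Euler's identity give

$$
\begin{aligned}
D(p,q)&=\int\sum_\alpha\partial^\alpha p\,\{\phi_\alpha(Jp)-\phi_\alpha(Jq)\}\\
&=\int\{\phi(Jp)-\phi(Jq)-\nabla\phi(Jq)\cdot(Jp-Jq)\}.
\end{aligned}
$$

Substituting $\phi=qK$ gives the first line of (2). Taylor's formula and the identity $\nabla^2\phi(Jq)[J(qh)]=q\nabla^2K[y]$ give the second. Thus $Q\ge0$ implies propriety. Conversely, any $h$ with compactly supported gradient is bounded, and $D(q(1+th),q)=\tfrac12t^2Q_q(h)+o(t^2)$.

(iii) Every term in the integration by parts is $p$ times a polynomial in $z^p$ and $z^q$, so no boundary terms arise. Along $q_t$ we have $y=pq\,q_t^{-2}(z^p-z^q)$, and

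$$
\int_0^1(1-t)\,p^2q^2q_t^{-3}\,dt=p/2 .
$$

Fubini's theorem therefore applies, and (2) holds. For $0<t<1$, the function $h_t$ is bounded and its derivatives grow at most polynomially. Cutting it off and using dominated convergence gives $Q_{q_t}(h_t)\ge0$. ∎

### B. Proof of Proposition 1

**Example 1.** Put $g=\nabla h$ and $M=\tfrac12(sg^\top+gs^\top)$. The velocities of $s$ and $Z$ are $g$ and $Y=\nabla^2h+2M$. Since $\operatorname{tr}M=s\cdot g$ and $|M|^2=\tfrac12\big(|s|^2|g|^2+(s\cdot g)^2\big)$,

$$
\tfrac12\nabla^2K_A[y]=2(\operatorname{tr}Y)^2-|Y|^2+16|M|^2+8(\operatorname{tr}M)^2 .
$$

Define $\sigma(X,X')=\operatorname{tr}X\operatorname{tr}X'-\langle X,X'\rangle$. Direct differentiation gives

$$
\operatorname{div}\big(q\,[\,g\,\Delta h-(\nabla^2h)g\,]\big)=q\,\sigma(\nabla^2h,\nabla^2h+M)=q\,\sigma(Y-2M,Y-M).
$$

This expression integrates to zero. Completing squares,

$$
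\begin{aligned}
&\tfrac12\nabla^2K_A[y]-\tfrac32\sigma(Y-2M,Y-M)\\
&\qquad=\tfrac12\big(\operatorname{tr}Y+\tfrac92\operatorname{tr}M\big)^2+\tfrac12\big|Y-\tfrac92M\big|^2+\tfrac{71}{8}|M|^2-\tfrac{41}{8}(\operatorname{tr}M)^2 .
\end{aligned}
$$

Because $(\operatorname{tr}M)^2\le|M|^2$, we obtain $Q_q(h)\ge0$. Equality forces $M=Y=0$, and hence $\nabla^2h=0$. Since $g$ has compact support, $h$ is then constant.

**Example 2.** On the line, write $\mathcal DG=(qG)'/q$. We have

$$
z_j'=z_{j+1}-z_1z_j,\qquad y_j'=y_{j+1}-z_1y_j-z_jy_1 .
$$

Therefore

$$
\mathcal D(z_1^2y_1y_2)=(2z_1z_2-4z_1^3)y_1y_2+z_1^2y_2^2+z_1^2y_1y_3-z_1^2z_2y_1^2 .
$$

Put $U=1+z_1^2+z_2^4$. Then $\tfrac12\nabla^2(6U^3)[y]\ge18U^2y_1^2$, so

$$
\begin{aligned}
\tfrac12\nabla^2K_B[y]+2\mathcal D(z_1^2y_1y_2)\ \ge\ &(y_3+z_1^2y_1)^2+(z_1y_2-4z_1^2y_1)^2\\
&+\big(18U^2-z_2^2-2z_1^2z_2-17z_1^4\big)y_1^2 .
\end{aligned}
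$$

The last coefficient is at least $17$, because $z_2^2+2z_1^2z_2+17z_1^4\le1+z_2^4+18z_1^4$. Since $y_1=h'$, we get $Q_q(h)\ge34\int q(h')^2$.

In both examples, (2) now gives strict propriety. ∎

### C. Proof of Proposition 2

**Order two.** Write the proper rule $S$ as a function of $(x,s,T)$, where $T=\nabla^2\log q$. Let $A=\partial S/\partial T$, a symmetric matrix. The linearization of $S$ along $q(1+th)$ is

$$
\dot S[h]=\langle A,\nabla^2h\rangle+\nabla_sS\cdot\nabla h .
$$

Since $S$ has a kernel, the form $-\int q\tilde h\,\dot S[h]$ on $C_c^\infty$ is symmetric, and its diagonal is $Q_q(h)$. Symmetry forces $q\dot S[h]=\operatorname{div}(qA\nabla h)$, that is,

$$
\nabla_sS=As+\operatorname{div}A, \tag{3}
$$

where the divergence uses total derivatives. Thus $Q_q(h)=\int q\,\nabla h^\top A\nabla h$. Testing with $h=\omega^{-1}\chi\sin(\omega\xi\cdot x)$ for $\chi\in C_c^\infty$ and $\omega\to\infty$ gives $A\succeq0$.

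The left side of (3) contains no third derivatives. Vary $\nabla^3\log q$ by $\xi^{\otimes3}$ and take the inner product with $\xi$. This shows that $S$ is affine in $T$ along every direction $\xi\xi^\top$. The same is then true of $A$. A positive semidefinite affine function on a line is constant, so $A=A(x,s)$.

Comparing the terms of (3) that are linear in $T$ gives

$$
2\partial_{s_i}A_{jl}=\partial_{s_l}A_{ij}+\partial_{s_j}A_{il}.
$$

Hence $\partial_{s_i}A_{jl}$ is symmetric in all three indices, and $A=\nabla_s^2K$ for a smooth convex $K(x,s)$. The difference $S-S_K$ satisfies (3) with $A=0$, so it is a function $c(x)$. The convex kernel $K-c$ generates $S$.

**Order four on the line.** Let $S\in\mathcal P_{1,2}$.

*Step 1: Reducing the kernel.* Suppose $S$ has a kernel $K$ of order $k\ge3$. The coefficient of $z_{2k}$ in (1) is $\pm\partial_{z_k}^2K$, and it must vanish. Choose $G(x,z_1,\dots,z_{k-1})$ with $\partial_{z_{k-1}}G=\partial_{z_k}K$. Then $K-\mathcal DG$ is a kernel of $S$ of lower order. We may thus assume $K=K(x,z_1,z_2)$.

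With $s=z_1$ and $g=h'$, we have $z_2=s'+s^2$ and $(y_1,y_2)=(g,g'+2sg)$. Define

$$
\Gamma(x,s,t;g,v)=\nabla^2K(x,s,t+s^2)[(g,v+2sg)].
$$

By Lemma 1,

$$
\int q\,\Gamma(x,s,s';g,g')\,dx\ge0,\qquad q=\exp\!\int s, \tag{4}
$$

for all smooth $s$ and compactly supported smooth $g$. Mollification and bounded convergence extend (4) to locally Lipschitz $s$ and $g$.

*Step 2: A storage function.* Let $V(x_0,s_0)$ be the infimum of $\int_{x_0}^\infty q\Gamma$ over locally Lipschitz paths with $s(x_0)=s_0$, $q(x_0)=g(x_0)=1$, and $g$ eventually zero.

For fixed profiles $s(x_0+\cdot)-s_0$ and $g(x_0+\cdot)$, the cost is continuous in $(x_0,s_0)$. So $V$ is upper semicontinuous and locally bounded above. Extend any path to the left by keeping $s=s_0$ and letting $g$ rise linearly from $0$ to $1$ on $[x_0-1,x_0]$. Then (4) shows that $V$ is locally bounded below.

Fix $t,v\in\mathbb R$. Follow $s(x_0+r)=s_0+tr$ and $g(x_0+r)=e^{vr}$ for $0\le r\le\tau$, and then follow a rescaled near-optimal path. Locally uniformly in $(x_0,s_0)$,

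$$
V(x_0,s_0)\le\tau\Gamma(x_0,s_0,t;1,v)+\big(1+\tau(s_0+2v)\big)V(x_0+\tau,s_0+t\tau)+O(\tau^2).
$$

Convolve in $(x_0,s_0)$ with a mollifier of radius $\delta$, and let $P$ be the mollification of $V$. Divide by $\tau$ and let $\tau\downarrow0$. On compact sets of $(x,s,t)$, mollification changes $\Gamma$ by $O(\delta)(1+v^2)$, and the mollification of $sV$ is $sP+O(\delta)$. By homogeneity, we obtain on such sets, for all $(g,v)$,

$$
\Gamma(x,s,t;g,v)+(P_x+tP_s+sP)g^2+2Pgv\ge-C\delta(g^2+v^2), \tag{5}
$$

with $C$ independent of $\delta\le1$.

*Step 3: A convex kernel.* Choose a smooth $G(x,s)$ with $G_{ss}=P$, and set

$$
\tilde K=K+\mathcal DG=K+G_x+(z_2-s^2)G_s+sG .
$$

This is a kernel of $S$. Differentiating twice shows that the left side of (5) equals $\nabla^2\tilde K[(g,v+2sg)]$. Given $R$, we can therefore choose $\delta$ so that $\tilde K+|z|^2/R$ has positive semidefinite Hessian on $\{|x|\le2R,\ |z|\le2R\}$, where $z=(z_1,z_2)$.

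Take the following smooth functions:

- $\chi_1\ge0$, equal to $1$ on $[-R,R]$ and supported in $[-2R,2R]$;
- $\chi_2$, compactly supported and equal to $1$ on $\{|z|\le2R\}$;
- $\eta$, convex, zero on $(-\infty,R^2]$, and with $\eta'>0$ on $(R^2,\infty)$.

For large $C_R$, the kernel

$$
\chi_1(x)\big\{\chi_2(z)(\tilde K+|z|^2/R)+C_R\,\eta(|z|^2)\big\}
$$

is convex. Its rule equals $S+S_{|z|^2}/R$ wherever $|x|<R$ and $|z|<R$. Letting $R\to\infty$ gives $S\in\overline{\mathcal C}_{1,2}$. ∎

### D. Proof of Proposition 3

Call $p$ a *test function* if $p>0$ and $p-1\in C_c^\infty$. For continuous $N(z)$ with $N(0)=0$, let $I_N(p)=\int pN(z^p)$. Call $N$ *null* if $I_N$ vanishes on all test functions.

Let $e_\xi^k$ be the direction with entries $\xi^\alpha$ for $|\alpha|=k$ and zero elsewhere. These directions span the coordinates of order $k$.

**Lemma 2 (Oscillation).** *A null function of order at most $k$ is affine along every $e_\xi^k$.*

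*Proof.* Let $f$ be smooth, $1$-periodic, and of mean zero. Choose a periodic $\Phi$ with $\Phi^{(k)}=f$. For a test function $p$ and $\chi\in C_c^\infty$, the normalized derivatives of $p\,\big(1+\omega^{-k}\chi\,\Phi(\omega\xi\cdot x)\big)$ up to order $k$ are

$$
z^p+\chi f(\omega\xi\cdot x)\,e_\xi^k+O(1/\omega).
$$

Letting $\omega\to\infty$ gives

$$
\int p\int_0^1\big\{N(z^p+\chi f(\tau)e_\xi^k)-N(z^p)\big\}\,d\tau\,dx=0 .
$$

By bounded convergence, we may take $\chi$ to be the indicator of a ball and $f$ a square wave with values $\pm t$. Shrinking the ball gives $N(z+te_\xi^k)+N(z-te_\xi^k)=2N(z)$ at every attained $z$. Every $z$ is attained by some test function, and $N$ is continuous. ∎

**Lemma 3 (Averaging).** *Let $K_0(z)$ be a kernel of order at most $k$ with $K_0(0)=0$ and $\nabla K_0(0)=0$. If $S_{K_0}\in\overline{\mathcal C}_{d,k}$, then there is a finite convex $\bar K(z)\ge0$ of order at most $k$ such that $\bar K-K_0$ is null.*

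*Proof.* We first establish a compactness criterion. Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball, and let

$$
p_\theta=\exp\Big(\chi\sum_{1\le|\alpha|\le k}\theta_\alpha x^\alpha/\alpha!\Big).
$$

For $|x|<1$, the map $\theta\mapsto z^{p_\theta}(x)$ is a composition of two triangular polynomial maps with unit diagonal. It is therefore a volume-preserving bijection with polynomial inverse. So for each $R$ there are a compact set $\Theta$ and constants $C,C'$ such that every convex $G\ge0$ with $G(0)=0$ satisfies

$$
\sup_{|z|\le R}G\le C\int_{|z|\le2R}G\,dz\le C'\sup_{\theta\in\Theta}I_G(p_\theta). \tag{6}
$$

The first inequality is Jensen's. Locally bounded families of convex functions are precompact for locally uniform convergence.

Now let $S_{K_n}\to S_{K_0}$ with $K_n$ convex, and let $D_n$ be the corresponding divergences. Set

$$
K_n^\circ(x,z)=K_n(x,z)-K_n(x,0)-\nabla_zK_n(x,0)\cdot z\ \ge0 .
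$$

By (2), $D_n(p,1)=\int pK_n^\circ(x,z^p)$. Let $K_{n,L}(z)$ be the average of $K_n^\circ(x,z)$ over the ball $x\in B_L$. If $p-1$ is supported in $B_r$ with $r<L$, and $p^a=p(\cdot-a)$, then nonnegativity gives

$$
\int_{B_{L-r}}D_n(p^a,1)\,da\ \le\ |B_L|\,I_{K_{n,L}}(p)\ \le\ \int_{B_{L+r}}D_n(p^a,1)\,da .
$$

As $n\to\infty$, we have $D_n(p^a,1)\to I_{K_0}(p)$ locally uniformly in $a$, and also in $\theta$ when $p=p_\theta$. By (6), we may take a subsequential limit of $K_{n,L}$, first in $n$ and then in $L$. Since $|B_{L\pm r}|/|B_L|\to1$, the limit $\bar K$ satisfies $I_{\bar K}=I_{K_0}$. ∎

**Lemma 4 (Quadratic Structure).** *In Lemma 3, suppose $K_0=H_0(z_+)+R_0(z_-)$. Here $z_+$ collects the coordinates of order $k_0$, $z_-$ collects those of lower order, and $H_0$ is a quadratic form. Then*

$$
\bar K=H(z_+)+\ell(z_-)\cdot z_++\kappa(z_-),
$$

*where $\ell$ is affine, $\kappa$ is continuous, and $H$ is a positive semidefinite quadratic form that agrees with $H_0$ at every $e_\xi^{k_0}$.*

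*Proof.* If $k>k_0$, Lemma 2 makes $\bar K$ affine along each $e_\xi^k$. Being nonnegative, it is constant along these directions. Repeating this argument shows that $\bar K$ has order at most $k_0$.

For $e=e_\xi^{k_0}$, Lemma 2 now gives

$$
\bar K(z+te)=\bar K(z)+t\,a_e(z)+t^2H_0(e)
$$

for some function $a_e$. The left side is convex in $z$ for every $t$. Hence $\pm a_e+\bar K/|t|$ is convex, and letting $|t|\to\infty$ shows that $a_e$ is affine.

Apply this identity successively along a basis of such directions, starting from $(z_-,0)$. We find that $\bar K(z)-\bar K(z_-,0)$ is a polynomial of total degree at most two that vanishes at $z_+=0$. This gives the stated form, and convexity gives $H\succeq0$. ∎

To prove Proposition 3, suppose that one of the two rules lies in $\overline{\mathcal C}_{d,k}$. We may assume $k\ge3$. Let $\bar K$ be as in Lemma 4.

**Example 1.** Average $\bar K(Os,OZO^\top)$ over all orthogonal $O$. Since $K_A$ is invariant, all the properties above are preserved. The terms bilinear in $(s,Z)$ vanish, as one sees from $O=-I$. Invariant quadratic forms in $Z$ are spanned by $(\operatorname{tr}Z)^2$ and $|Z|^2$, and $H-H_0$ vanishes at $\xi\xi^\top$. Thus

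$$
\bar K-K_A=\theta\,\sigma(Z,Z)+\gamma\operatorname{tr}Z+\nu(s),
$$

where $\nu$ is continuous and radial, with $\nu(0)=0$.

The function $\operatorname{tr}Z$ is null, so $N=\theta\sigma(Z,Z)+\nu(s)$ is null. For any smooth positive periodic $p$, cutting off $p-1$ outside large cubes shows that $pN(z^p)$ has mean zero.

First let $p$ depend only on $x_1$. Then $\sigma(Z,Z)=0$. Periodizing one-dimensional test functions shows that $t\mapsto\nu(t,0,\dots,0)$ is null on the line. It is affine by Lemma 2, it is even, and it vanishes at zero. Hence $\nu=0$.

Next let $p=f(x_1)f(x_2)$ with $f$ positive, periodic, and nonconstant. Then

$$
p\,\sigma(Z,Z)=2f''(x_1)f''(x_2)-2\,\frac{f'(x_1)^2}{f(x_1)}\,\frac{f'(x_2)^2}{f(x_2)}
$$

has strictly negative mean. Hence $\theta=0$ and $H=H_0$. But $H_0(Z)=-|Z|^2$ for traceless $Z$, contradicting $H\succeq0$.

**Example 2.** Here $\bar K=z_3^2+(\gamma+\beta z_1+\alpha z_2)z_3+\kappa(z_1,z_2)$. The function

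$$
\begin{aligned}
N_0&=\mathcal D\big(\gamma z_2+\beta z_1z_2+\tfrac\alpha2z_2^2\big)\\
&=\gamma z_3+\beta(z_2^2+z_1z_3-z_1^2z_2)+\alpha\big(z_2z_3-\tfrac12z_1z_2^2\big)
\end{aligned}
$$

is null. So $\bar K-K_B-N_0$ is null and has order at most two. By Lemma 2, it is affine in $z_2$. Consequently,

$$
\partial_{z_2}^2\bar K(z_1,0,0)=-2z_1^2-\alpha z_1+2\beta .
$$

This is negative for large $z_1$, contradicting convexity. ∎

### E. Proof of Theorem 2

Given $F\in\mathbb Z[n_1,\dots,n_{11}]$, we compute a kernel $K$ such that $S_K$ is proper exactly when $F$ has no integer zero. This suffices. The polynomials with an integer zero are recursively enumerable, so by Sun's theorem those without one are not.

**Lemma 5 (Detecting Integer Zeros).** *From $F$ one can compute an integer polynomial $W(v,\dot v)\ge0$ on $\mathbb R^{46}\times\mathbb R^{46}$ with the following properties.*

(a) *If $F$ has an integer zero, then $W(v,v')\equiv0$ along some bounded smooth curve $v:\mathbb R\to\mathbb R^{46}$.*

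(b) *Otherwise, $\int_IW(v,v')\ge1$ for every smooth curve and every closed interval $I$ of length $1/2$.*

*Proof.* Write $v=(n,\zeta,\rho)$, with $n,\rho\in\mathbb R^{11}$ and $\zeta=(\zeta_0,\dots,\zeta_{11})\in\mathbb C^{12}$. Put $n_0=1$. Define $E_0=|\zeta_0|^2-1$, $E_{12}=F(n)$, and

$$
E_j=|\zeta_j-1|^2+\rho_j^2-(1+n_j^2)|\zeta_0-1|^2,\qquad1\le j\le11 .
$$

Let $\dot E_j=\nabla E_j(v)\cdot\dot v$. Compute positive integers $L,e$ such that $\|\nabla F(n')\|_1\le L(1+|n|^2)^e$ whenever $\|n'-n\|_\infty\le1$. Set

$$
W=\big(6L(1+|n|^2)^e\big)^4\Big\{|\dot n|^2+\sum_{j=0}^{11}|\dot\zeta_j-32\,\mathrm i\,n_j\zeta_j|^2+\sum_{j=0}^{12}\big(E_j^2+\dot E_j^2\big)\Big\}.
$$

For (a), hold $n$ at an integer zero and take

$$
\zeta_j=\exp(32\,\mathrm i\,n_jx),\qquad
\rho_j=2\sin(16x)\sqrt{1+n_j^2-\frac{\sin^2(16n_jx)}{\sin^2(16x)}} .
$$

The ratio is a trigonometric polynomial bounded by $n_j^2$, so $\rho_j$ is smooth. Every term of $W$ vanishes.

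For (b), suppose $\int_IW<1$. Let $n^*$ be a value of $n$ of least norm on $I$. Put $\mu=1+|n^*|^2$ and $\varepsilon=(6L\mu^e)^{-2}$, so that $\varepsilon\le1/(36\mu)$. The expression in braces has integral less than $\varepsilon^2$. By Cauchy–Schwarz, throughout $I$ we have $|n-n^*|\le\varepsilon$ and $|E_j|\le3\varepsilon$. Moreover, for $x_1<x_2$ in $I$,

$$
\Big|\zeta_j(x_2)-\zeta_j(x_1)\exp\Big(32\,\mathrm i\int_{x_1}^{x_2}n_j\Big)\Big|\le\varepsilon . \tag{7}
$$

Since $\pi/8<1/2$, applying (7) with $j=0$ from the left endpoint gives points $x_1$ and $x_2=x_1+\pi/16$ in $I$ at which $|\zeta_0-1|\le4\varepsilon$. We also have $1+n_j^2\le2\mu$ on $I$. At both points, the bound on $E_j$ therefore yields

$$
|\zeta_j-1|^2\le3\varepsilon+32\mu\varepsilon^2\le4\varepsilon .
$$

Let $\bar n_j$ be the average of $n_j$ on $[x_1,x_2]$. By (7), $|\exp(2\pi\mathrm i\bar n_j)-1|\le5\sqrt\varepsilon$. Since $|\exp(2\pi\mathrm iu)-1|\ge4\operatorname{dist}(u,\mathbb Z)$, some $\hat n\in\mathbb Z^{11}$ satisfies $\|\hat n-n^*\|_\infty\le2\sqrt\varepsilon$. Then

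$$
|F(\hat n)|\le3\varepsilon+2\sqrt\varepsilon\,L\mu^e\le\tfrac1{12}+\tfrac13<1 .
$$

Hence $F(\hat n)=0$. ∎

**The kernel.** Write points of $\mathbb R^d$ as $(x,\xi)\in\mathbb R\times\mathbb R^{d-1}$. For $1\le j\le47$, let $A_j=\partial_{\xi_j}$ in the first case of the theorem and $A_j=\partial_{\xi_1}^j$ in the second. Define

$$
u=\frac{\partial_xq}{q},\qquad v_j=\frac{A_jq}{q},\qquad w_j=\frac{\partial_xA_jq}{q}.
$$

These are distinct coordinates $z_\alpha$ of order at most $k$, and they satisfy

$$
\partial_xv_j=w_j-uv_j . \tag{8}
$$

Let $v=(v_j)_{j\le46}$, $w=(w_j)_{j\le46}$, $a=(u,v,w)$, and $b=(v_{47},w_{47})$. Put

$$
B(a,b)=(2b_2-ub_1)^2+4\big(W(v,w-uv)-1\big)b_1^2,\qquad U=1+|a|^2+|b|^4,
$$

and let $r=\deg B+2$. The polynomial $B$ is a quadratic form in $b$, and $|b|^2\le U$. We can therefore compute a positive integer $C$ such that

$$
\big|\nabla^2B[y]-2B(a,y_b)\big|\le CU^{r-1}\big(|y_a|^2+|b|^2|y_b|^2\big).
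$$

Also,

$$
\nabla^2(U^r)[y]\ge2U^{r-1}\big(|y_a|^2+|b|^2|y_b|^2\big).
$$

The integer polynomial $K=B+(C+4)U^r$ thus satisfies

$$
\nabla^2K[y]\ge2B(a,y_b)+8|b|^2|y_a|^2 . \tag{9}
$$

**If $F$ has no integer zero, then $S_K$ is proper.** Fix $q$ and an $h$ with compactly supported gradient. Let $g$ be the velocity of $b_1$, and put $\psi=\sqrt q\,g$, which has compact support. By (8), the velocity of $b_2$ is $\partial_xg+ug+b_1y_u$. Hence

$$
qB(a,y_b)=\big(2\partial_x\psi+2\sqrt q\,b_1y_u\big)^2+4\big(W(v,\partial_xv)-1\big)\psi^2 .
$$

The first term is at least $2(\partial_x\psi)^2-4qb_1^2y_u^2$. So (9) gives

$$
Q_q(h)\ge8\iint\Big\{\tfrac12(\partial_x\psi)^2+\big(W(v,\partial_xv)-1\big)\psi^2\Big\}\,dx\,d\xi .
$$

Fix $\xi$ and an interval $I$ of length $1/2$. On $I$ we have $\psi^2\le2\min_I\psi^2+\int_I(\partial_x\psi)^2$. Integrating and using Lemma 5(b),

$$
\int_I\psi^2\le\min_I\psi^2+\tfrac12\int_I(\partial_x\psi)^2\le\int_I\Big\{W\psi^2+\tfrac12(\partial_x\psi)^2\Big\}.
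$$

Summing over intervals and integrating in $\xi$ gives $Q_q(h)\ge0$.

**If $F$ has an integer zero, then $S_K$ is not proper.** Let $v^*(x)$ be the curve from Lemma 5(a). Put $m_j(\xi)=\xi_j$ in the first case and $m_j(\xi)=\xi_1^j/j!$ in the second. Define

$$
q=1+\chi_0(\xi)\sum_{j\le46}v_j^*(x)\,m_j(\xi),
$$

where the cutoff $\chi_0$ equals $1$ near zero and has support small enough that $q>0$. On the line $\xi=0$ we have $q=1$, $u=0$, $b=0$, and $W=0$.

Choose $f\in C_c^\infty(\mathbb R)$ with $\int(f')^2<\int f^2$, and set

$$
\Lambda(\xi)=\int q^{-1}\,\nabla_b^2K[(f,f')]\,dx .
$$

Since $\nabla_b^2U^r=0$ at $b=0$, we have $\Lambda(0)=8\int\big((f')^2-f^2\big)<0$. By continuity, there is a nonzero $\chi\in C_c^\infty(\mathbb R^{d-1})$ supported where $\Lambda<0$.

Write $A_{47}=\partial_{\xi_*}^{\,l}$, and define $h$ by

$$
qh=\omega^{-l}\cos(\omega\xi_*)\,\chi(\xi)f(x).
$$

As $\omega\to\infty$, uniformly,

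$$
y_a\to0,\qquad y_b=q^{-1}\cos(\omega\xi_*+l\pi/2)\,\chi\cdot(f,f')+o(1).
$$

Therefore $Q_q(h)\to\tfrac12\int\chi^2\Lambda\,d\xi<0$. By Lemma 1, $S_K$ is not proper. ∎
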